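\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Proof of Early Directional Convergence in\\ Deep Homogeneous Neural Networks}
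\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the early directional convergence theorem of Kumar and Haupt. The theorem concerns deep homogeneous neural networks trained by gradient flow from a small initialization. It states that the weights, while still small, either align with a non-negative Karush-Kuhn-Tucker (KKT) point of the \emph{neural correlation function} or nearly vanish. It is shown here that the theorem follows in about a page from the derivative of one potential function and Gronwall's inequality. The proof uses no Kurdyka-{\L}ojasiewicz inequality, no blow-up rate and no case analysis on the sign of the correlation, and it makes the assumption of o-minimal definability unnecessary. The same potential also gives a weaker form of the theorem for deep ReLU networks.
\end{abstract}

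\section{Introduction}

Gradient-based training of neural networks works much better than present theory can explain, and its outcome depends strongly on the scale of the initial weights. A network with a large initialization behaves almost like a linear model, whereas one with a small initialization learns features and often generalizes better \citep{chizat_lazy,woodworth}. The dynamics in the second regime are non-linear from the start, so even their first phase takes some work to describe.

In that phase the weights turn towards special directions before their norm becomes appreciable. This phenomenon, called \emph{early directional convergence}, was described for two-layer Rectified Linear Unit (ReLU) networks by \citet{maennel}. It was proved for two-homogeneous networks by \citet{kh_two}, and for homogeneous networks of higher order with locally Lipschitz gradients by \citet{kh_deep}. The special directions are KKT points, on the unit sphere, of the \emph{Neural Correlation Function} (NCF).

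Most of the proof in \citet{kh_deep} is spent on the gradient flow of the NCF, whose direction is shown to converge to such a point. That argument needs o-minimal geometry, and it has to follow a trajectory that may blow up in finite time. The theorem, however, examines the direction of the weights at only one time for each accuracy level. A \emph{cluster point} of the direction therefore serves as well as a limit, and a suitable cluster point is much easier to find. Our results are as follows.
\begin{itemize}
\item In Theorem~\ref{thm:main} we prove the whole of \citet[Theorem 1]{kh_deep}, with the same bounds and without assuming definability. The idea is to subtract a small multiple of the logarithm of the norm from the normalized NCF. The derivative of this potential gives the KKT equation and the sign of the NCF in a single inequality, whether or not the flow blows up.
\item In Proposition~\ref{prop:relu} we apply the same potential directly to the training dynamics. This gives early alignment for deep ReLU networks, at a time that may depend on the trajectory.
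\end{itemize}
The complete proof of Theorem~\ref{thm:main} is in Appendix~\ref{app:proofs}, and it uses only the textbook facts in Appendix~\ref{app:key}. The results of \citet{kh_deep} on rank-one KKT points are independent of this theorem and are not treated here.

\section{Related Works}

Early alignment has been studied most closely for two-layer networks, where it is the first step in several analyses of the entire training process \citep{boursier,min}. For general deep homogeneous networks, the only complete proof we know is that of \citet{kh_deep}, which is quoted in later work on the escape from the origin \citep{kh_beyond}. It relies on the Kurdyka-{\L}ojasiewicz inequality for unbounded domains due to \citet{ji_telgarsky}. We keep one step of that proof, namely the rescaling of weights and time and the resulting comparison with the gradient flow of the NCF.

Splitting a homogeneous gradient flow into its norm and its direction is standard. Near the origin this was done by \citet{jacot} for deep linear networks and by \citet{bantzis} for ReLU networks. The latter work passes to a trajectory-dependent clock in which the direction follows a gradient flow on the sphere, and it assumes that this flow converges. A proof along those lines needs, besides the change of clock, an asymptotic analysis on the sphere and a separate argument to exclude negative KKT points. Our potential replaces all three steps.

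The closest ideas come from two other settings. For the late phase of training, \citet{lyu_li} compare the growth of a normalized margin with that of the logarithm of the norm, and so obtain KKT limit points without proving directional convergence. Their analysis starts from a positive margin, whereas here the sign is part of the conclusion. Functions that combine a normalized objective with a term depending on the norm also appear in the proof of Thom's gradient conjecture by \citet{kmp}.

\section{Problem Formulation}

\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm, and a dot for the derivative in time.

\medskip\noindent
\textbf{Problem setup:} The setting is that of \citet{kh_deep}. The training data are $\{\bx_i,y_i\}_{i=1}^n$, and $\cH(\bx;\bw)\in\R$ is the output of a network with weights $\bw\in\R^k$ on the input $\bx$. The outputs on the training inputs form a vector $\cH(\bX;\bw)\in\R^n$, whose Jacobian in $\bw$ is $\cJ(\bX;\bw)$.

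\begin{assumption}\label{ass}
There is an $L\geq2$ such that, for every $\bx$: \emph{(i)} $\cH(\bx;a\bw)=a^L\cH(\bx;\bw)$ for all $a>0$ and all $\bw$; \emph{(ii)} $\cH(\bx;\cdot)$ is differentiable with a locally Lipschitz gradient.
\end{assumption}

\citet{kh_deep} assume in addition that $L>2$ and that $\cH(\bx;\cdot)$ is definable in an o-minimal structure. As in their work, the derivative of the loss $\ell(\hat y,y)$ in $\hat y$ is locally Lipschitz in $\hat y$, and $\ell'(\bz,\by)$ denotes the vector with entries $\nabla_{\hat y}\ell(z_i,y_i)$. Training follows the gradient flow of $\cL(\bw)=\sum_{i}\ell(\cH(\bx_i;\bw),y_i)$, that is,
\begin{equation}\label{eq:flow}
\dot\bw=-\cJ(\bX;\bw)^\top\ell'(\cH(\bX;\bw),\by),\qquad \bw(0)=\delta\bw_0,
\end{equation}
where $\|\bw_0\|=1$ and $\delta>0$. The NCF is
\[
\cN(\bu)=-\ell'(\zero,\by)^\top\cH(\bX;\bu),
\]
and the constrained NCF is the problem of maximizing $\cN$ over the unit sphere. We put $M=\max_{\|\bv\|=1}|\cN(\bv)|$. By Euler's identity (Lemma~\ref{lem:euler}), the component of $\nabla\cN(\bv)$ orthogonal to a unit vector $\bv$ is
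\[
\bg(\bv)=\nabla\cN(\bv)-L\cN(\bv)\bv .
\]
Thus a unit vector $\bv$ is a KKT point of the constrained NCF exactly when $\bg(\bv)=\zero$. It is called a \emph{non-negative} KKT point if also $\cN(\bv)\geq0$.

\section{Early Directional Convergence}

\subsection{Main Result}\label{sec:main}

The following is Theorem 1 of \citet{kh_deep}, under the weaker Assumption~\ref{ass}.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds, and fix a unit vector $\bw_0$. There is an $\eta>0$ such that for every $\epsilon\in(0,\eta/2)$ one can find $T_\epsilon,\tilde B_\epsilon,\overline\delta>0$ with the following property. For every $\delta\in(0,\overline\delta)$, the solution of \eqref{eq:flow} exists up to the time $\overline T_\epsilon=T_\epsilon/\delta^{L-2}$ and satisfies
\[
\|\bw(t)\|\leq\tilde B_\epsilon\delta\quad\text{for all }t\in[0,\overline T_\epsilon].
\]
Moreover, either
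\begin{equation}\label{eq:align}
\|\bw(\overline T_\epsilon)\|\geq\frac{\delta\eta}{2}
\quad\text{and}\quad
\frac{\bu_*^\top\bw(\overline T_\epsilon)}{\|\bw(\overline T_\epsilon)\|}\geq1-\Big(1+\frac3\eta\Big)\epsilon
\end{equation}
for a non-negative KKT point $\bu_*$ of the constrained NCF, or
\begin{equation}\label{eq:vanish}
\|\bw(\overline T_\epsilon)\|\leq2\delta\epsilon .
\end{equation}
The constant $\eta$, the choice between \eqref{eq:align} and \eqref{eq:vanish}, and the point $\bu_*$ do not depend on $\epsilon$ or $\delta$.
\end{theorem}

In words, the weights stay of order $\delta$ for a time of order $1/\delta^{L-2}$. At the end of this period they either point almost along $\bu_*$, or are negligible even in comparison with $\delta$. As in the original result, one point $\bu_*$ serves for every accuracy, and one $T_\epsilon$ serves for all small $\delta$.

\subsubsection{Proof Sketch of Theorem~\ref{thm:main}}

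Let $\bu:[0,T^*)\to\R^k$, where $0<T^*\leq\infty$, be the maximal solution of
\begin{equation}\label{eq:ncf}
\dot\bu=\nabla\cN(\bu),\qquad\bu(0)=\bw_0,
\end{equation}
and let $m=\inf_{0\leq t<T^*}\|\bu(t)\|$. We need only one fact about this flow.

\begin{lemma}\label{lem:cluster}
Under Assumption~\ref{ass}, if $m>0$, then there are times $t_j\to T^*$ such that $\bu(t_j)/\|\bu(t_j)\|$ converges to a non-negative KKT point $\bu_*$ of the constrained NCF.
\end{lemma}

To see why, write $r=\|\bu\|$ and $\bv=\bu/r$. For any $c>0$,
\[
\frac{d}{dt}\big(\cN(\bv)-c\ln r\big)=r^{L-2}\big(\|\bg(\bv)\|^2-cL\cN(\bv)\big).
\]
The potential on the left cannot keep growing at a fixed positive rate. While it grows, $r$ stays bounded, so the flow continues for all time; but $r\geq m$ bounds the potential from above. Hence $\|\bg(\bv)\|^2\leq cL\cN(\bv)+c^2$ at some time. As $c\to0$, this one inequality forces both $\bg=\zero$ and $\cN\geq0$.

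The theorem now follows by rescaling. We choose a time $T_\epsilon$ at which $\bu$ is nearly aligned with $\bu_*$ if $m>0$, and nearly zero if $m=0$. The curve $\bs(t)=\bw(t/\delta^{L-2})/\delta$ solves \eqref{eq:ncf} up to an error of order $\delta^L$. For small $\delta$ it therefore stays within $\epsilon$ of $\bu$ on $[0,T_\epsilon]$.

For comparison, the proof of \citet{kh_deep} separates cases according to the sign of the NCF and establishes finite-time blow-up in the positive case. It bounds the length of $\bv$ by a Kurdyka-{\L}ojasiewicz inequality and derives the blow-up rate $r\geq\kappa(T^*-t)^{-1/(L-2)}$. It then identifies the limit as a KKT point, separately for bounded and unbounded trajectories, and goes through the cases again to obtain $\eta$. Lemma~\ref{lem:cluster} takes the place of all these steps. It claims less than the intermediate Lemma 2 of that paper, which provides a limit, but Theorem~\ref{thm:main} does not use the difference. Appendix~\ref{app:limit} shows that, for definable networks, our $\bu_*$ is that limit.

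\paragraph{Non-differentiable neural networks:} For ReLU networks the comparison of $\bs$ with $\bu$ is not available, which is the obstacle identified by \citet{kh_deep}. The potential can still be differentiated along the training trajectory itself, and we do so in Appendix~\ref{app:relu}.

\section{Conclusion and Future Directions}

We have derived early directional convergence from homogeneity, one potential function and Gronwall's inequality, with no assumption of definability. For ReLU networks the potential shows that every trajectory nearly aligns or nearly vanishes at some early time. We do not show that this time, after rescaling, or the KKT point can be chosen independently of $\delta$ in that case. Finding natural conditions under which they can is a question for future work.

\appendix

\section{Key lemmata}\label{app:key}

We use three textbook facts. The first follows by differentiating $F(a\bu)=a^LF(\bu)$ in $\bu$ and in $a$.

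\begin{lemma}[Euler]\label{lem:euler}
If $F:\R^k\to\R$ is differentiable and $L$-homogeneous, then $\nabla F(a\bu)=a^{L-1}\nabla F(\bu)$ for $a>0$, and $\bu^\top\nabla F(\bu)=LF(\bu)$.
\end{lemma}

\begin{lemma}[Continuation]\label{lem:ode}
A locally Lipschitz vector field on $\R^k$ has a unique maximal forward solution from each initial point. If its interval of existence is finite, then its norm tends to infinity at the end of that interval.
\end{lemma}

\begin{lemma}[Gronwall]\label{lem:gronwall}
Let $A,K\geq0$. If $f$ is continuous and $f(t)\leq A+K\int_0^tf$ on $[0,\tau]$, then $f(\tau)\leq Ae^{K\tau}$.
\end{lemma}

\section{Proofs omitted from Section~\ref{sec:main}}\label{app:proofs}

Throughout, $\bu$ is the maximal solution of \eqref{eq:ncf}, defined on $[0,T^*)$, and $m=\inf_t\|\bu(t)\|$.

\subsection{Proof of Lemma~\ref{lem:cluster}}

\begin{proof}
Put $r=\|\bu\|\geq m>0$ and $\bv=\bu/r$. By Lemma~\ref{lem:euler}, equation \eqref{eq:ncf} reads
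\[
\dot r\,\bv+r\dot\bv=r^{L-1}\nabla\cN(\bv)=r^{L-1}\big(L\cN(\bv)\bv+\bg(\bv)\big).
\]
Both $\dot\bv$ and $\bg(\bv)$ are orthogonal to $\bv$, so $\dot r/r=r^{L-2}L\cN(\bv)$ and $\dot\bv=r^{L-2}\bg(\bv)$. Fix $c>0$. Since $\nabla\cN(\bv)^\top\bg(\bv)=\|\bg(\bv)\|^2$, we obtain
\begin{equation}\label{eq:potential}
\frac{d}{dt}\big(\cN(\bv)-c\ln r\big)=r^{L-2}\big(\|\bg(\bv)\|^2-cL\cN(\bv)\big).
\end{equation}
We claim that, for every $t_0<T^*$, there is a time in $[t_0,T^*)$ at which
\begin{equation}\label{eq:approx}
\|\bg(\bv)\|^2\leq cL\cN(\bv)+c^2 .
\end{equation}
Otherwise the right side of \eqref{eq:potential} is at least $c^2m^{L-2}$ on $[t_0,T^*)$. Integrating, and using $|\cN(\bv)|\leq M$, gives
\[
c\ln\frac{r(t)}{r(t_0)}\leq 2M-c^2m^{L-2}(t-t_0)\qquad\text{for all }t\in[t_0,T^*).
\]
Thus $r$ is bounded, and $T^*=\infty$ by Lemma~\ref{lem:ode}. The same inequality then gives $r(t)\to0$, which contradicts $r\geq m$. This proves the claim.

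Now choose times $t_j\to T^*$ such that \eqref{eq:approx} holds at $t_j$ with $c=1/j$. Then
\[
\|\bg(\bv(t_j))\|^2\leq LM/j+1/j^2\qquad\text{and}\qquad L\cN(\bv(t_j))\geq-1/j .
\]
Along a subsequence, $\bv(t_j)$ converges to a unit vector $\bu_*$. By continuity, $\bg(\bu_*)=\zero$ and $\cN(\bu_*)\geq0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Choice of the time.} If $m>0$, put $\eta=m$ and take $\bu_*$ from Lemma~\ref{lem:cluster}. If $m=0$, put $\eta=2$. Given $\epsilon\in(0,\eta/2)$, choose $T=T_\epsilon\in(0,T^*)$ such that
\[
\frac{\bu_*^\top\bu(T)}{\|\bu(T)\|}\geq1-\epsilon\quad\text{if }m>0,
\qquad\qquad
\|\bu(T)\|\leq\epsilon\quad\text{if }m=0 .
\]
Let $\tilde B_\epsilon=\epsilon+\max_{[0,T]}\|\bu\|$, and let $D$ be the closed ball of radius $\tilde B_\epsilon$ about the origin.

\smallskip\noindent
\textbf{Comparison.} Put $\bs(t)=\bw(t/\delta^{L-2})/\delta$. Then $\bs(0)=\bw_0$, and homogeneity turns \eqref{eq:flow} into
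\[
\dot\bs=\nabla\cN(\bs)+\cJ(\bX;\bs)^\top\big(\ell'(\zero,\by)-\ell'(\delta^L\cH(\bX;\bs),\by)\big).
\]
The maps $\cH(\bX;\cdot)$ and $\cJ(\bX;\cdot)$ are bounded on $D$, and $\ell'(\cdot,\by)$ is locally Lipschitz. So the last term has norm at most $C\delta^L$ for $\bs\in D$ and $\delta\leq1$, where $C$ does not depend on $\delta$. Let $K$ be a Lipschitz constant of $\nabla\cN$ on $D$. Choose $\overline\delta\in(0,1]$ with $CTe^{KT}\overline\delta^{\,L}<\epsilon$, and let $\delta<\overline\delta$.

Suppose that $\|\bs-\bu\|$ first equals $\epsilon$ at a time $\tau\leq T$. Both curves lie in $D$ on $[0,\tau]$, so
\[
\|\bs(t)-\bu(t)\|\leq CT\delta^L+K\int_0^t\|\bs-\bu\|\qquad\text{for }t\in[0,\tau].
\]
Lemma~\ref{lem:gronwall} gives $\epsilon\leq CTe^{KT}\delta^L<\epsilon$, a contradiction. Hence $\bs$ cannot leave $D$ by time $T$. By Lemma~\ref{lem:ode} it exists on $[0,T]$, and $\|\bs-\bu\|\leq\epsilon$ there. In particular, $\|\bw\|\leq\tilde B_\epsilon\delta$ on $[0,\overline T_\epsilon]$.

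\smallskip\noindent
\textbf{Conclusion.} Evaluate $\bs$ and $\bu$ at $T$, so that $\bw(\overline T_\epsilon)=\delta\bs$. If $m=0$, then $\|\bs\|\leq2\epsilon$, which is \eqref{eq:vanish}. If $m>0$, then $\|\bs\|\geq\eta-\epsilon\geq\eta/2$, and the triangle inequality through the point $\bs/\|\bu\|$ gives
\[
\left\|\frac{\bs}{\|\bs\|}-\frac{\bu}{\|\bu\|}\right\|
\leq\frac{\big|\|\bu\|-\|\bs\|\big|+\|\bs-\bu\|}{\|\bu\|}\leq\frac{2\epsilon}{\eta}.
\]
Therefore $\bu_*^\top\bs/\|\bs\|\geq1-(1+2/\eta)\epsilon$, and \eqref{eq:align} follows.
\end{proof}

\section{Non-differentiable neural networks}\label{app:relu}

Neither this appendix nor the next is used in the proof of Theorem~\ref{thm:main}. Here we replace Assumption~\ref{ass}(ii) by the condition that the functions $\cH(\bx_i;\cdot)$ are locally Lipschitz and definable in a common o-minimal structure. This includes deep ReLU networks without biases. With $\partial$ denoting the Clarke subdifferential, a \emph{trajectory} is a locally absolutely continuous curve $\bw:[0,\infty)\to\R^k$ such that $\dot\bw\in-\partial\cL(\bw)$ almost everywhere. The set of non-negative KKT points is
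\[
Z=\{\bv:\ \|\bv\|=1,\ \cN(\bv)\geq0,\ L\cN(\bv)\bv\in\partial\cN(\bv)\},
\]
and we set $\dist(\cdot,\emptyset)=\infty$. We use the following known facts.
\begin{itemize}
\item The Clarke subdifferential of a locally Lipschitz function is locally bounded and has a closed graph. Also $\partial(f_1+f_2)\subseteq\partial f_1+\partial f_2$, and $\partial(\psi\circ f)=\psi'(f)\,\partial f$ for $\psi\in C^1(\R)$ \citep[Chapter 2]{clarke}.
\item If $F$ is locally Lipschitz and $L$-homogeneous, then $\partial F(a\bu)=a^{L-1}\partial F(\bu)$ for $a>0$, and $\bu^\top\bp=LF(\bu)$ for all $\bp\in\partial F(\bu)$ \citep[Theorem B.2]{lyu_li}.
\item If $F$ is locally Lipschitz and definable and $\bv(t)$ is absolutely continuous, then for almost every $t$ we have $\frac{d}{dt}F(\bv)=\bp^\top\dot\bv$ for all $\bp\in\partial F(\bv)$ \citep[Theorem 5.8]{davis}.
\end{itemize}

\begin{proposition}\label{prop:relu}
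For every $\epsilon\in(0,1)$ there are $T,B,\overline\delta>0$ with the following property. For every trajectory with $\|\bw(0)\|=\delta\in(0,\overline\delta)$, there is a time $\tau\leq T/\delta^{L-2}$ such that $\|\bw\|\leq B\delta$ on $[0,\tau]$, and either $\|\bw(\tau)\|\leq\epsilon\delta$ or $\dist(\bw(\tau)/\|\bw(\tau)\|,Z)\leq\epsilon$.
\end{proposition}

\begin{proof}
For a unit vector $\bv$ and $\bp\in\partial\cN(\bv)$, write $\bg=\bp-L\cN(\bv)\bv$. These vectors are uniformly bounded and orthogonal to $\bv$. There is a $c>0$ such that
\[
\|\bg\|^2-cL\cN(\bv)\geq c^2\qquad\text{whenever }\dist(\bv,Z)\geq\epsilon .
\]
Indeed, if pairs $(\bv_j,\bp_j)$ violated this for $c=1/j$, then by the closed graph property a subsequence of $\bv_j$ would converge to a point of $Z$, which is impossible. Put $B=2e^{2M/c}$.

Write $r=\|\bw\|$ and $\bv=\bw/r$. Let $\tau\leq\infty$ be the first time at which $r\leq\epsilon\delta$, or $r\geq B\delta$, or $\dist(\bv,Z)\leq\epsilon$. We have $\cL+\cN=\sum_i\psi_i(\cH(\bx_i;\cdot))$, where $\psi_i(a)=\ell(a,y_i)-a\nabla_{\hat y}\ell(0,y_i)$ satisfies $\psi_i'(a)=O(|a|)$ on bounded sets. So the subgradients of $\cL+\cN$ have norm at most $Cr^{2L-1}$ for $r\leq1$, where $C$ is a constant. If $B\delta\leq1$, it follows that for almost every $t<\tau$,
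\[
\dot\bw=r^{L-1}(\bp+\be)\quad\text{with }\bp\in\partial\cN(\bv)\text{ and }\|\be\|\leq C(B\delta)^L .
\]
The computation behind \eqref{eq:potential} now gives, for almost every $t<\tau$,
\[
\frac{d}{dt}\big(\cN(\bv)-c\ln r\big)=r^{L-2}\big(\|\bg\|^2-cL\cN(\bv)+(\bg-c\bv)^\top\be\big)\geq\frac{c^2}{2}(\epsilon\delta)^{L-2},
\]
provided $\delta$ is below a threshold $\overline\delta\leq1/B$ that does not depend on the trajectory. Integrating,
\[
c\ln\frac{r(t)}{\delta}\leq2M-\frac{c^2}{2}(\epsilon\delta)^{L-2}\,t\qquad\text{for }t<\tau .
\]
Since $r>\epsilon\delta$ before $\tau$, we get $\tau\leq T/\delta^{L-2}$ with $T=(4M+2c\ln(1/\epsilon))/(c^2\epsilon^{L-2})$. We also get $r\leq B\delta/2$ on $[0,\tau]$, so one of the other two stopping conditions holds at $\tau$.
\end{proof}

\section{Additional lemmata}\label{app:limit}

We return to Assumption~\ref{ass} and the notation of Appendix~\ref{app:proofs}. The next lemma shows that, for definable networks, our two cases and our point $\bu_*$ coincide with those of \citet{kh_deep}. Together with Lemma~\ref{lem:ode}, it also recovers their Lemma 2 for the flow \eqref{eq:ncf}.

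\begin{lemma}
If $m=0$, then $T^*=\infty$ and $\bu(t)\to\zero$. If $m>0$ and $\cN$ is definable in an o-minimal structure, then $\bu(t)/\|\bu(t)\|\to\bu_*$ as $t\to T^*$.
\end{lemma}

\begin{proof}
The origin is an equilibrium of \eqref{eq:ncf}, so $\bu$ never vanishes. Also $\frac{d}{dt}\|\bu\|^2=2L\cN(\bu)$, and $\cN(\bu)$ is non-decreasing. If $\cN(\bu)$ is ever positive, then $\|\bu\|$ increases from that time on, and so $m>0$. Hence $m=0$ forces $\|\bu\|$ to be non-increasing, which gives the first claim.

For the second, let $f(\bz)=\cN(\bz/\|\bz\|)$ on the shell $1/2<\|\bz\|<2$. On the unit sphere $\nabla f=\bg$, so $\dot\bv=r^{L-2}\nabla f(\bv)$ and $\bv$ is a reparametrized gradient trajectory of $f$. Gradient trajectories of a definable $C^1$ function on a bounded open set have finite length \citep[Theorem 2]{kurdyka}. Thus $\bv(t)$ has a limit as $t\to T^*$, and by Lemma~\ref{lem:cluster} this limit is $\bu_*$.
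\end{proof}

\end{document}
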